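\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sph}{\mathbb{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\PP}{\mathrm{P/poly}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\arccosh}{arccosh}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]

\title{A Complexity Dichotomy for Weighted M-estimation on High-dimensional Spheres and Shape Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Extrinsic methods for manifold-valued responses are often preferred to intrinsic ones on computational grounds, but the evidence has been mainly numerical. Assuming $\NP\not\subseteq\PP$, we determine which losses can be minimized in time polynomial in the dimension and the inverse accuracy. We treat every efficiently evaluable, H\"older continuous, orthogonally invariant loss on spheres, hyperbolic balls, Stiefel and Grassmann manifolds of fixed rank, and shape spaces with many landmarks. When the weights may be negative, as in Fr\'echet regression, a loss is tractable if and only if it has degree at most two in the inner products between observation and parameter. On the sphere, these losses are the affine combinations of two squared extrinsic distances. With equal weights, the same classification holds for real-analytic losses on the sphere. We then locate the difficult distributions. For a smooth spherical loss with a non-quadratic expansion at the equator, estimation stays tractable under a small contamination of arbitrary dimension exactly when one scalar, a denominator of the influence function, is positive. The intrinsic mean, whose loss is not smooth, tolerates no such contamination, whereas the exponential squared loss with fixed tuning tolerates any fraction below one.
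\end{abstract}

\section{Introduction}
A regression fit with a response on a manifold is commonly obtained by minimizing a weighted average of losses. \emph{Intrinsic} methods take the loss from geodesic distance. A leading example is Fr\'echet regression \citep{pm}, whose weights can be negative. \emph{Extrinsic} methods take it from an embedding in a Euclidean space \citep{bp,lin}. \citet{hong} build a robust single-index model for spherical responses on the second approach. Their motivation is that descent algorithms for intrinsic criteria can miss the global minimum, and they support the computational comparison with simulations. They also ask for a common theory covering other manifolds, including shape spaces.

A simulation cannot tell whether the difficulty belongs to an algorithm or to the estimator. Nor can it tell whether some other loss, perhaps a robust one, would be as easy to minimize as extrinsic least squares. We answer both questions in the regime where the dimension grows.

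The known algorithms carry restrictions. The intrinsic mean is unique for data in an open hemisphere \citep{afsari}, and gradient descent converges under support conditions of this kind \citep{atv}. \citet{ehw} give a global branch-and-bound method on $\sph^2$. For signed weights, \citet{zu} prove convergence to stationary points. The closest negative result is that of \citet{mnw}, who show that the Fr\'echet mean in $\R^d/\pm$ is NP-hard; \citet{ab} do the same for Wasserstein barycenters. Each of these two results concerns a single loss. Polynomial optimization is also NP-hard on spheres and Grassmannians \citep{nesterov,hl,lly}, but there the objective can be chosen freely. In our problem an arbitrary loss is prescribed, and only the data can be chosen.

We obtain three groups of results. Throughout, the loss is fixed, efficiently evaluable, H\"older continuous and orthogonally invariant. The negative statements are worst-case and assume $\NP\not\subseteq\PP$. First, for signed weights we classify all such losses on a class of spaces containing spheres, hyperbolic balls, fixed-rank Stiefel and Grassmann manifolds, and shape spaces. The tractable losses are exactly those of degree at most two in the inner products between observation and parameter. Second, negative weights are unnecessary for real-analytic and standard redescending losses on the sphere, and for intrinsic means on Grassmannians and shape spaces. If a spherical loss has a nonzero third derivative at the equator, even a fixed correlation with a near-minimizer is out of reach. Third, for smooth spherical losses with a non-quadratic expansion at the equator, we characterize the distributions near which estimation remains tractable under contamination. The criterion is a quantity familiar from the influence function.

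Section~\ref{sec:model} sets up the problem. Sections~\ref{sec:class}, \ref{sec:equal} and~\ref{sec:contam} present the three groups of results, and Section~\ref{sec:concl} discusses their limits. The assumptions are collected in the Appendix. Complete proofs follow it as Supplementary Material.

\section{Model and Estimation Problem}\label{sec:model}
\subsection{The model}
Fix an integer $r\ge1$ and a compact set $\cG$ of positive semidefinite $r\times r$ matrices. For $d\ge2r$, the response space is
\[
\cM_d=\{Y\in\R^{d\times r}:Y^TY\in\cG\}.
\]
A loss with $L(OY,OM)=L(Y,M)$ for all orthogonal $d\times d$ matrices $O$ has the form
\[
L(Y,M)=\ell(Y^TY,M^TM,Y^TM).
\]
We keep $\ell$ fixed as $d$ grows. Write $|\cdot|$ for the Euclidean or Frobenius norm, and $\cV_{d,r}$ for the $d\times r$ matrices with orthonormal columns. If $Y=UG^{1/2}$ and $M=VG'^{1/2}$ with $U,V\in\cV_{d,r}$ and $G,G'\in\cG$, then $L(Y,M)=f_{G,G'}(U^TV)$, where
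\begin{equation}\label{e:f}
f_{G,G'}(E)=\ell(G,G',G^{1/2}EG'^{1/2}),\qquad \|E\|_\op\le1 .
\end{equation}
We call $L$ \emph{quadratic} if every $f_{G,G'}$ is a polynomial of degree at most two in $E$. The main examples are as follows.

\emph{Spheres.} Take $r=1$ and $\cG=\{1\}$, and write $L(y,m)=\ell(y^Tm)$. The quadratic losses are
\begin{equation}\label{e:two}
a+b\,|y-m|^2+c\,|yy^T-mm^T|^2 ,
\end{equation}
built from the identity and Veronese--Whitney embeddings. The intrinsic mean has $\ell(t)=\arccos^2t$, and the spherical median has $\ell(t)=\arccos t$. The exponential squared loss (ESL) used by \citet{hong} restricts to $\ell(t)=1-\exp\{-2(1-t)/\lambda\}$. None of these three is quadratic.

\emph{Stiefel and Grassmann manifolds.} Take $\cG=\{I_r\}$. On the Grassmannian, $f(E)$ is invariant under left and right orthogonal transformations. The only quadratic losses there are therefore $a+b|YY^T-MM^T|^2$. Squared geodesic distance is $\sum_j\arccos^2\sigma_j(E)$, where the $\sigma_j$ are singular values.

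\emph{Shape spaces.} Preshapes of $d+1$ landmarks in $\R^r$, $r\ge2$, correspond to $\cG=\{G:\tr G=1\}$; see \citet{dm}. Put $\chi(K)=\max_{O\in SO(r)}\tr(OK)$. The squared geodesic and full Procrustes distances are $\arccos^2\chi(Y^TM)$ and $1-\chi(Y^TM)^2$. The latter is quadratic for $r=2$. It is not quadratic for $r\ge3$, since then $\chi\{\mathrm{diag}(a,b,0,\dots,0)\}=|a|+|b|$.

\emph{Hyperbolic balls.} Take $r=1$ and $\cG=[0,\rho^2]$. The distance $\theta$ between $y$ and $m$ is given by $\cosh\theta=\{(1+|y|^2)(1+|m|^2)\}^{1/2}-y^Tm$.

\subsection{Computation}
Let $(w,Y)$ be a random pair with $Y\in\cM_d$ and a bounded weight, normalized so that $|w|\le3$. We wish to minimize
\[
F(M)=\E[wL(Y,M)],\qquad M\in\cM_d .
\]
Equal weights, $w\equiv1$, give M-estimation of location. Global Fr\'echet regression on a scalar predictor $X$, evaluated at $x$, uses $w=1+(X-\E X)(x-\E X)/\mathrm{var}(X)$. Every nonconstant weight of mean one arises in this way: take $X=w$ and $x=\E w^2$.

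A family of laws of $(w,Y)$, with varying $d$, is \emph{tractable} if there is a randomized algorithm with the following property. Given $d$, an accuracy $\eta\in(0,1)$ and independent draws from any law in the family, it runs in time polynomial in $d$ and $1/\eta$ and returns $\hat M$ such that
\[
F(\hat M)\le\min F+\eta\qquad\text{with probability at least }2/3 .
\]
Real inputs and outputs are handled through approximations with polynomially many binary digits. We call a family \emph{hard} if its tractability would imply $\NP\subseteq\PP$, that is, polynomial-size circuits for every problem in NP.

Sample size is not the obstacle. Let $F_n$ be the empirical version of $F$. For a H\"older loss, Hoeffding's inequality on a net gives
\begin{equation}\label{e:ulln}
\sup_M|F_n(M)-F(M)|\le\eta\quad\text{with probability at least }0.99
\end{equation}
once $n\ge Cd\eta^{-2}\log(2/\eta)$. Hence the family of all laws is tractable exactly when finite weighted data sets can be fitted to accuracy $\eta$ in randomized time polynomial in their size and $1/\eta$.

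\section{Classification Results}\label{sec:class}
Assumptions (A1) and (A2) are in force in all results. They say that $\ell$ is H\"older continuous and that $\ell$ and $\cG$ can be approximated efficiently. The main theorem needs no differentiability, convexity or monotonicity.

\begin{theorem}\label{t:main}
Under (A1) and (A2), the family of all laws of $(w,Y)$, with weights of either sign, is
\begin{itemize}
\item[(i)] tractable if $L$ is quadratic;
\item[(ii)] hard if $L$ is not quadratic.
\end{itemize}
\end{theorem}

Part (i) follows from known results on optimization with few quadratic constraints \citep{barvinok,bienstock}. The substance is part (ii). Any non-quadratic loss has a nonzero third derivative in the sense of distributions. We construct data that isolate this derivative and cancel every other term exactly, so that minimizing $F$ reveals the clique number of a given graph.

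In two important settings, the negative weights can be arbitrarily small.

\begin{corollary}\label{c:reg}
Fix $\epsilon\in(0,1)$. The family of laws with $\E w=1$ and $w\ge-\epsilon$ is hard in each of the following cases.
\begin{itemize}
\item[(i)] $\cG=\{I_r\}$ and $L$ is not quadratic.
\item[(ii)] $L$ is squared hyperbolic distance, $M$ ranges over the whole hyperbolic space, and $Y$ lies in a ball of a suitable radius depending only on $\epsilon$.
\end{itemize}
The hard laws are Fr\'echet regression problems with one scalar predictor.
\end{corollary}

\begin{remark}
With nonnegative weights the hyperbolic objective is geodesically convex, so its hardness is due to regression. Among spherical, Euclidean and hyperbolic geometry, only the flat case has a quadratic squared distance.
\end{remark}

\section{Estimation with Equal Weights}\label{sec:equal}
Theorem~\ref{t:main} cannot hold for equal weights in full generality, because convex losses on a Euclidean ball are tractable. We give two sufficient conditions for hardness. Assumption (A3) says that, near $E=0$, the loss differs from a quadratic polynomial by a non-quadratic homogeneous leading term. Assumption (A4) covers spherical losses that become constant, at a polynomial rate, at a rejection angle below $\pi/2$.

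\begin{theorem}\label{t:equal}
If (A3) or (A4) holds, then the family of all laws with $w\equiv1$ is hard.
\end{theorem}

\begin{corollary}\label{c:equal}
Let $w\equiv1$.
\begin{itemize}
\item[(i)] A spherical loss that is real-analytic on $(-1,1)$ is tractable if it has the form~\eqref{e:two}, and is hard otherwise.
\item[(ii)] Huber's loss and Tukey's biweight on the sphere are hard. This holds for geodesic or chordal distance, with any fixed cutoff angle in $(0,\pi/2)$.
\item[(iii)] The intrinsic mean is hard on Grassmannians of every fixed rank and on shape spaces for every fixed $r\ge2$.
\item[(iv)] The full Procrustes mean is tractable for $r=2$ and hard for every fixed $r\ge3$.
\end{itemize}
\end{corollary}

The planar case of (iv) is the classical eigenvector solution \citep{dm}. The results so far concern the value of $F$. The next theorem shows that the direction itself can be out of reach.

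\begin{theorem}\label{t:weak}
Let a spherical loss be $C^3$ near zero with $\ell'''(0)\ne0$, let $w\equiv1$, and fix $\gamma,\epsilon\in(0,1)$. Consider the distributions on $\sph^{d-1}$ whose density relative to the uniform law lies in $[1-\epsilon,1+\epsilon]$. Suppose an estimator runs in time polynomial in $d$ and, for each of them, returns with probability at least $2/3$ a unit vector $\hat m$ such that
\[
|\hat m^Tm|\ge\gamma\quad\text{for some }m\in\sph^{d-1}\text{ with }F(m)\le\min F+d^{-4}.
\]
Then $\NP\subseteq\PP$.
\end{theorem}

By~\eqref{e:ulln}, the empirical minimizer is itself such an $m$ when the sample size is polynomial in $d$. The gap is therefore purely computational. The theorem applies to the intrinsic mean, the spherical median and the ESL minimized on the sphere.

\begin{remark}
\citet{hong} minimize in the ambient space and project afterwards. This order matters. With the spatial median loss $|y-m|$, ambient minimization is a convex problem. Imposing $|m|=1$ during the minimization gives $\ell(t)=(2-2t)^{1/2}$, to which Theorem~\ref{t:weak} applies.
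\end{remark}

\section{Tractability under Contamination}\label{sec:contam}
We now ask where the difficult distributions lie. In this section the response is spherical and $w\equiv1$. The formula $F(m)=\E\ell(Y^Tm)$ extends $F$ to the closed unit ball. When $\ell$ is differentiable, put
\[
\Lambda(m)=-m^T\nabla F(m)=-\E[(Y^Tm)\,\ell'(Y^Tm)].
\]

\begin{theorem}\label{t:algo}
Suppose $\ell'$ is Lipschitz on $[-1,1]$, and fix $\gamma>0$. The family of distributions for which some minimizer $m^*$ of $F$ on the sphere has $\Lambda(m^*)\ge\gamma$ is tractable.
\end{theorem}

The minimizer need not be unique, and $F$ may have other local minima. To state a converse, fix a distribution $P$ on $\sph^{D-1}$, regard $\R^D$ as a subspace of $\R^d$, and consider the contamination neighborhood
\[
\cN_\epsilon(P)=\{(1-\epsilon)P+\epsilon Q:\ Q\text{ is a distribution on }\sph^{d-1},\ d\ge D\}.
\]
Define the \emph{computational breakdown point}
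\[
\epsilon^*(P)=\sup\{\epsilon\in(0,1):\cN_\epsilon(P)\text{ is tractable}\},\qquad\sup\emptyset=0 .
\]
Let $F_P$ and $\Lambda_P$ be the functions $F$ and $\Lambda$ under $P$. Let $\Lambda^*(P)$ be the smallest value of $\Lambda_P$ among the minimizers of $F_P$ on the closed unit ball of $\R^D$. First-order optimality gives $\Lambda^*(P)\ge0$.

\begin{theorem}\label{t:local}
Assume $\NP\not\subseteq\PP$. If $\ell'$ is Lipschitz on $[-1,1]$ and (A3) holds, then for every $P$,
\[
\epsilon^*(P)>0\quad\Longleftrightarrow\quad\Lambda^*(P)>0 .
\]
\end{theorem}

\begin{remark}
Suppose $\ell$ is smooth and $F_P$ has a unique minimizer $\mu$ on the ball, with $|\mu|=1$. Every unit vector $e$ orthogonal to $\R^D$ is an eigenvector of the spherical Hessian at $\mu$, with eigenvalue $\Lambda^*(P)$. If this Hessian is nonsingular, the usual formula for M-estimators \citep{kc} gives the influence function
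\[
-\frac{\ell'(\cos\theta)\sin\theta}{\Lambda^*(P)}\,e\qquad\text{at }y=\mu\cos\theta+e\sin\theta .
\]
Thus the scalar that controls sensitivity to outliers in new directions also decides tractability. Vanishing Hessian eigenvalues are likewise the source of smeariness \citep{eltzner}.
\end{remark}

The last result compares the intrinsic mean with the loss favored by \citet{hong}. Both are hard over all distributions, yet they behave very differently under contamination.

\begin{theorem}\label{t:extremes}
Let $P$ be any distribution on $\sph^{D-1}$.
\begin{itemize}
\item[(i)] For the intrinsic mean, $\cN_\epsilon(P)$ is hard for every $\epsilon\in(0,1)$. Hence $\epsilon^*(P)=0$ unless $\NP\subseteq\PP$.
\item[(ii)] For the ESL minimized on the sphere with any fixed $\lambda>0$, we have $\epsilon^*(P)=1$.
\end{itemize}
\end{theorem}

Part (i) includes a point mass $P$, so high concentration of the clean data does not help. The cause is the singularity of geodesic distance at the antipode.

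\section{Conclusion}\label{sec:concl}
Assuming $\NP\not\subseteq\PP$, the computational advantage of extrinsic least squares is a property of the loss. With signed weights, no non-quadratic loss satisfying (A1) and (A2) shares it, on any of the spaces considered. With equal weights on the sphere, a loss with Lipschitz derivative can still be minimized wherever $\Lambda$ is bounded below by a positive constant at an optimum.

The hardness results are worst-case and require growing dimension. In fixed dimension, grid search is polynomial in $1/\eta$. The algorithms establish polynomial running time only, and their exponents can be large. We have studied the fitted response for given weights, not the outer search for an index coefficient. A classification of all H\"older losses under equal weights remains open, as does a version of Theorem~\ref{t:local} beyond the sphere.

\section*{Appendix}
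The assumptions refer to the functions $f_{G,G'}$ in~\eqref{e:f}.
\begin{itemize}
\item[(A1)] The function $\ell$ is H\"older continuous, with some positive exponent, on its compact domain.
\item[(A2)] In time polynomial in $1/\eta$, one can evaluate $\ell$ to accuracy $\eta$ and list an $\eta$-net of $\cG$.
\item[(A3)] There are $G\in\cG$ and $\alpha>0$ such that, as $E\to0$ and uniformly in $G'\in\cG$,
\[
f_{G,G'}(E)=q_{G'}(E)+g_{G'}(E)+o(|E|^\alpha).
\]
Here $q_{G'}$ is a polynomial of degree at most two. The function $g_{G'}(E)$ is continuous in $(G',E)$ and positively homogeneous of degree $\alpha$ in $E$. For no $G'$ is it a polynomial of degree at most two.
\item[(A4)] The space is the sphere, and there are $t_0\in(0,1)$, $\alpha\ge1$ and $c_0>0$ such that $\ell$ is constant on $[-1,t_0]$ and $\ell(t)-\ell(t_0)\sim-c_0(t-t_0)^\alpha$ as $t\downarrow t_0$.
\end{itemize}

\setcounter{section}{0}
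\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}
Constants may depend on the fixed loss, space and parameters, but not on the dimension or the graph.

\section{The Reduction}
For a trilinear form $H$ on $\R^N$, let $\|H\|$ be its maximum over triples of unit vectors. Call $H$ \emph{traceless} if contracting any two of its arguments gives zero. For $W\in\cV_{N,r}$, let $H[W]=H(W\cdot,W\cdot,W\cdot)$, so that $\|H[W]\|\le\|H\|$. On forms on $\R^r$, let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|$ under the entrywise inner product. It dominates the absolute value of each entry. Put $\tau_k=(1-1/k)^{1/2}$.

Take a graph with $v$ vertices, adjacency matrix $\mathsf A$ and clique number $\omega\ge2$. Write $m\in\R^{v^2}$ as a vector $x$ indexed by vertices, a vector $z$ indexed by edges, and unused coordinates. Following \citet{nesterov}, let $T$ be the symmetric form with
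\[
T(m,m,m)=3\sqrt{3/2}\sum_{\text{edges }\{a,b\}}z_{ab}x_ax_b .
\]

\begin{lemma}\label{l:tensor}
We have $\|T\|=\max_{|m|=1}T(m,m,m)=\tau_\omega$. Let $R$ be a trilinear form on $\R^r$ with $\|R\|\le1$. Then the form $H=T\otimes R$ on $\R^{rv^2}$ is traceless, $\|H\|\le\tau_\omega$, and $H[W]=\tau_\omega R$ for some $W\in\cV_{rv^2,r}$.
\end{lemma}

\begin{proof}
Put $p_a=x_a^2/|x|^2$, and let $\beta$ be the angle between $z$ and the edge vector $(x_ax_b)$. Whenever $T(m,m,m)\neq0$,
\begin{equation}\label{e:factor}
T(m,m,m)=\Big(\tfrac{3\sqrt3}{2}|z||x|^2\Big)\,(\cos\beta)\,(p^T\mathsf Ap)^{1/2}.
\end{equation}
On the unit sphere the first factor has maximum one, attained exactly at $|x|^2=2/3$ and $|z|^2=1/3$. By \citet{ms}, the maximum of $p^T\mathsf Ap$ over probability vectors is $1-1/\omega$. The three factors can be maximized together. A symmetric form attains its norm on the diagonal \citep{banach}, which proves the first claim.

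Entries of $T$ with a repeated index vanish, so $H$ is traceless. The bound on $\|H\|$ uses the nonnegativity of $T$, an observation due to \citet{zch}. Split unit vectors $u,u',u''$ into blocks of length $r$. Then
\[
H(u,u',u'')=\sum_{a,b,c}T_{abc}R(u_a,u'_b,u''_c)\le\sum_{a,b,c}T_{abc}|u_a||u'_b||u''_c|\le\|T\|.
\]
Finally, take $W=m\otimes I_r$ with $m$ a maximizer of $T(m,m,m)$.
\end{proof}

We next turn a form into data. Let $d=D+N$, with $D$ fixed and $N\ge4r$. A \emph{template} consists of indices $i,j,l\in\{1,\dots,r\}$ and a random tuple $(w_0,\varphi,G,A,S)$ such that
\[
|w_0|+|\varphi|\le3,\quad G\in\cG,\quad A\in\R^{D\times r},\quad S\in\R^{r\times r},\quad A^TA+S^TS=I_r .
\]
Let $\Omega$, with columns $\Omega_1,\dots,\Omega_r$, be uniform on $\cV_{N,r}$ and independent of the tuple. For a traceless $H$ with $\|H\|\le1$, put
\begin{equation}\label{e:data}
Y=\binom{A}{\Omega S}G^{1/2},\qquad w=w_0+\varphi\,H(\Omega_i,\Omega_j,\Omega_l).
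\end{equation}
Every orthogonally invariant law of $Y$ has this form. A mixture of templates with the same $D$ and indices is again a template.

If $w_0\equiv1$ and $|\varphi|\le1$, the same objective $F$ can be produced with equal weights. Keep $\Omega$ with probability $w/2$, and otherwise replace it by $-\Omega$. Since $H(\Omega_i,\Omega_j,\Omega_l)$ is odd in $\Omega$, the resulting law has density $w$ relative to the original one.

Every $M\in\cM_d$ can be written as
\[
M=\binom{X}{WS'}G'^{1/2},\qquad W\in\cV_{N,r},\quad G'\in\cG,\quad X^TX+S'^TS'=I_r ,
\]
and every such matrix belongs to $\cM_d$. The variable $\xi=(G',X,S')$ ranges over a compact set. The law of $\Gamma=\Omega^TW$ does not depend on $W$. With $\Delta=I_r-\Gamma\Gamma^T$, define
\[
h_N(\Gamma)_{abc}=\Gamma_{ia}\Gamma_{jb}\Gamma_{lc}-\frac{\Delta_{jl}\delta_{bc}\Gamma_{ia}+\Delta_{il}\delta_{ac}\Gamma_{jb}+\Delta_{ij}\delta_{ab}\Gamma_{lc}}{N-r}.
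\]
Let $Z$ be an $r\times r$ standard Gaussian matrix, and write $\partial_{abc}=\partial^3/\partial E_{ia}\partial E_{jb}\partial E_{lc}$. Let $\He_{abc}$ be the cubic Hermite polynomial for which $\E[\He_{abc}(Z)g(Z)]=\E[\partial_{abc}g(Z)]$ for all polynomials $g$.

\begin{lemma}\label{l:rep}
\begin{itemize}
\item[(i)] For the data~\eqref{e:data}, $F(M)=J(\xi)+\langle B(\xi),H[W]\rangle$, where
\begin{align*}
J(\xi)&=\E[w_0\,f_{G,G'}(A^TX+S^T\Gamma S')],\\
B(\xi)&=\E[\varphi\,f_{G,G'}(A^TX+S^T\Gamma S')\,h_N(\Gamma)].
\end{align*}
\item[(ii)] $\E[q(\Gamma)h_N(\Gamma)]=0$ for every polynomial $q$ of degree at most two.
\item[(iii)] As $N\to\infty$, the pair $(N^{1/2}\Gamma,N^{3/2}h_N(\Gamma))$ converges in law to $(Z,\He(Z))$, and its moments of every order are bounded.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\Omega_i=\sum_a\Gamma_{ia}W_a+\zeta_i$. Given $\Gamma$, the joint law of $\zeta_1,\dots,\zeta_r$ is invariant under orthogonal maps of $W^\perp$. Their odd moments therefore vanish, and
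\[
\E[\zeta_j\zeta_l^T\mid\Gamma]=\Delta_{jl}(I_N-WW^T)/(N-r).
\]
Contraction of $H$ with $I_N$ is zero. Expanding $H$ thus gives
\begin{equation}\label{e:cond}
\E[H(\Omega_i,\Omega_j,\Omega_l)\mid\Gamma]=\langle h_N(\Gamma),H[W]\rangle .
\end{equation}
The loss depends on $\Omega$ only through $\Gamma$, which proves (i).

In (ii), the even terms of $q$ contribute nothing because $h_N$ is odd. For the linear terms, note that $\E[\Omega_i\otimes\Omega_j\otimes\Omega_l\otimes\Omega_s]$ is orthogonally invariant for each $s$. It is therefore a combination of the three pairings of its four arguments. Each pairing contracts two arguments of $H$, so~\eqref{e:cond} gives $\langle\E[\Gamma_{sa}h_N(\Gamma)],H[W]\rangle=0$. By Lemma~\ref{l:tensor} with $v=2$, padded with zero coordinates, the forms $H[W]$ span all forms on $\R^r$. This proves (ii).

For (iii), represent $\Omega$ as $\tilde Z(\tilde Z^T\tilde Z)^{-1/2}$ with $\tilde Z$ an $N\times r$ standard Gaussian matrix. Convergence follows from $\tilde Z^T\tilde Z/N\to I_r$. Each entry of $\Gamma$ is distributed as a coordinate of a uniform unit vector, which gives the moment bounds.
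\end{proof}

\begin{lemma}\label{l:red}
Suppose there is a constant $C$ such that, for every large $N$, some template satisfies
\begin{equation}\label{e:gain}
\min_\xi\{J(\xi)-\tfrac12\|B(\xi)\|_*\}\le\min_\xi J(\xi)-N^{-C}.
\end{equation}
Then the family of laws~\eqref{e:data} generated by these templates is hard. If $w_0\equiv1$ and $|\varphi|\le1$, so is the corresponding family with equal weights. In particular, it suffices that $\|B\|_*\ge2N^{-C}$ at some minimizer of $J$.
\end{lemma}

\begin{proof}
We solve the NP-complete problem of deciding whether $\omega\ge k$, where $3\le k\le v$. Take $N=rv^2$ and put
\[
\mu(\tau)=\min_\xi\{J(\xi)-\tau\|B(\xi)\|_*\}.
\]
This function is concave, so by~\eqref{e:gain} its slopes on $[1/2,1]$ are at most $-2N^{-C}$. Since $\tau_{k-1}>1/2$ and $\tau_k-\tau_{k-1}\ge1/(2v^2)$,
\[
\mu(\tau_{k-1})-\mu(\tau_k)\ge N^{-C}v^{-2}=:5\eta .
\]
Let $\xi_k$ attain $\mu(\tau_k)$. Choose $R_k$ with $\|R_k\|\le1$ and $\langle B(\xi_k),R_k\rangle=-\|B(\xi_k)\|_*$, and set $H=T\otimes R_k$. Lemmas~\ref{l:tensor} and~\ref{l:rep} give
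\begin{align*}
\omega\ge k&\ \Longrightarrow\ \min F\le J(\xi_k)-\tau_\omega\|B(\xi_k)\|_*\le\mu(\tau_k),\\
\omega<k&\ \Longrightarrow\ \min F\ge\mu(\tau_\omega)\ge\mu(\tau_{k-1}).
\end{align*}
Run the supposed algorithm with accuracy $\eta$, and estimate $F(\hat M)$ within $\eta$ from fresh draws. Comparing the estimate with $\{\mu(\tau_k)+\mu(\tau_{k-1})\}/2$ decides the question with probability at least $0.65$.

It remains to implement this procedure by circuits. The form $R_k$ and the threshold depend only on $(v,k)$. The draws of the template and of $\Omega$, and the uniform variables used for sign changes, do not depend on the graph. Given polynomially many digits of these quantities, the data can be computed in polynomial time with exponentially small error. Sign changes are affected with exponentially small probability. A majority vote over $O(v^2)$ runs has error probability below $2^{-v^2}$. By a union bound, one realization of all the random quantities works for every graph on $v$ vertices. Fixing it, as in \citet{adleman}, gives circuits of polynomial size.
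\end{proof}

\section{Proofs for Section~\ref{sec:class}}
\begin{proof}[Proof of Theorem~\ref{t:main}(i)]
By~\eqref{e:ulln}, it is enough to minimize $F_n$. By (A1), (A2) and H\"older continuity of the matrix square root, we may restrict $G'$ to a net of polynomial size. For each $G'$, the function $V\mapsto F_n(VG'^{1/2})$ is a quadratic polynomial. Its coefficients can be approximated by interpolating the functions~\eqref{e:f} at a fixed finite set of points.

We use the following theorem of \citet{bienstock}. Consider a rational quadratic objective under a fixed number of rational quadratic inequalities, which are feasible and of which one is strictly convex. In time polynomial in the input size and $\log(1/\delta)$, one can find a point that violates each constraint by at most $\delta$ and whose objective exceeds the optimum by at most $\delta$.

The condition $V^TV=I_r$ consists of $r(r+1)$ quadratic inequalities, and we may add $|V|^2\le r$. The point returned is within $O(\delta)$ of its polar factor in $\cV_{d,r}$. Taking $\delta$ polynomially small and selecting the best $G'$ completes the proof.
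\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(ii)]
Choose $G,G'$ such that $f=f_{G,G'}$ is not a polynomial of degree at most two. Some third distributional derivative of $f$ is then nonzero on the connected open set $\|E\|_\op<1$. Hence there are indices, a number $\sigma\in(0,1)$, and a smooth function $\varphi_0$ supported in $\|E\|_\op<1-\sigma^2$, such that
\[
|\varphi_0|\le1,\qquad\int f\,\partial_{abc}\varphi_0\ne0 .
\]
Let $E_0$ be uniform on $\|E\|_\op\le1-\sigma^2$. Take $D=2r$ and the template
\[
w_0=0,\quad\varphi=\varphi_0(E_0),\quad S=\sigma I_r,\quad A=\binom{A_1}{\{(1-\sigma^2)I_r-A_1^TA_1\}^{1/2}},
\]
where $A_1=(1-\sigma^2)^{-1/2}E_0^T$. Let $\xi$ consist of $G'$, $X=(1-\sigma^2)^{1/2}\binom{I_r}{0}$ and $S'=\sigma I_r$. Then $A^TX+S^T\Gamma S'=E_0+\sigma^2\Gamma$. For a constant $c_1>0$,
\[
B(\xi)=c_1\E[\tilde f(\Gamma)h_N(\Gamma)],\qquad\tilde f(\Gamma)=\int_{\|E\|_\op\le1}\varphi_0(E-\sigma^2\Gamma)f(E)\,dE .
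\]
The function $\tilde f$ is smooth with bounded derivatives. Expand it at zero. By Lemma~\ref{l:rep}, the terms of degree at most two contribute nothing, and the remainder of order four contributes $O(N^{-7/2})$. The cubic term gives
\begin{equation}\label{e:limit}
N^3B(\xi)_{abc}\longrightarrow c_1\partial_{abc}\tilde f(0)=-c_1\sigma^6\int f\,\partial_{abc}\varphi_0\ne0 .
\end{equation}
Since $J\equiv0$, Lemma~\ref{l:red} applies.
\end{proof}

All derivatives in this argument fall on $\varphi_0$. The same template therefore gives $\|B\|_*\ge cN^{-3}$, for large $N$, uniformly in a neighborhood of $G'$.

\begin{proof}[Proof of Corollary~\ref{c:reg}]
For (i), mix two templates with equal probabilities. The first has $Y$ uniform, $w_0=2$ and $\varphi=0$. The second is the template above with $\varphi$ multiplied by $\epsilon$. Then $\E w=1$, $w\ge-\epsilon$ and $J$ is constant, so~\eqref{e:limit} and Lemma~\ref{l:red} apply.

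For (ii), put $a=\epsilon/4$ and $\rho=2+1/a$. With probability $1/2$, let $Y$ be the origin, with weight $2+2a$. With probability $1/4$, let $Y$ be uniform at distance $\rho$ from the origin, with weight $-\epsilon$. With probability $1/4$, use a template from the preceding proof at distance $\rho$, with $\varphi$ multiplied by $\epsilon$. Again $\E w=1$ and $w\ge-\epsilon$.

If $M$ is at distance $t$ from the origin, then $|F(M)-t^2|\le3(2\rho t+\rho^2)$. All points within one of the minimum value thus lie in a fixed ball, to which we restrict. On this ball, $J$ depends only on $t$ and converges uniformly to
\[
(1+a)t^2-a\arccosh^2(\cosh\rho\cosh t)=-a\rho^2+(1+a-a\rho\coth\rho)t^2+O(t^4).
\]
The coefficient of $t^2$ is negative. For large $N$, the minimizers of $J$ therefore lie in a fixed compact subinterval of $(0,\infty)$. At each such $t$ the loss is not quadratic, since $\arccosh^2$ is not a polynomial on any interval. By compactness, finitely many templates give $\|B\|_*\ge cN^{-3}$ throughout the interval. The function $J$ does not depend on which of them is used. Choose one suited to a minimizer of $J$ and apply Lemma~\ref{l:red}.
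\end{proof}

\section{Proofs for Section~\ref{sec:equal}}
\begin{proof}[Proof of Theorem~\ref{t:equal} under (A3)]
Take $D=r$ and $Y=UG^{1/2}$, with $U$ uniform on $\cV_{r+N,r}$. Thus $A$ is the upper block of $U$ and $S=(I_r-A^TA)^{1/2}$. Let $w_0=1$ and $\varphi=\varphi_0(N^{1/2}A^T)$, where $\varphi_0$ is continuous and $|\varphi_0|\le1$. By invariance, $J$ depends only on $G'$. If $G'_N$ minimizes it, then $\xi_N=(G'_N,I_r/\sqrt2,I_r/\sqrt2)$ is a minimizer of $J$.

We claim that $\varphi_0$ and the indices can be chosen for each $N$ so that $N^{(3+\alpha)/2}\|B(\xi_N)\|_*$ is eventually bounded away from zero. By compactness of $\cG$, it suffices to prove this along any subsequence on which $G'_N$ converges, say to $G'$. Write $g=g_{G'}$.

At $\xi_N$ the loss is evaluated at $(A^T+S\Gamma)/\sqrt2$. Given $A$, the polynomial $q_{G'_N}$ has degree at most two in $\Gamma$, and so contributes nothing to $B$. Assumption (A3) and boundedness imply $|f_{G,G'_N}(E)-q_{G'_N}(E)|\le C|E|^\alpha$ on the whole unit ball. Moreover, $N^{1/2}A^T$ converges in law to an independent copy $Z'$ of $Z$, with bounded moments. Uniform integrability gives
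\begin{align*}
N^{(3+\alpha)/2}B(\xi_N)_{abc}&\longrightarrow2^{-\alpha/2}\E[\varphi_0(Z')g(Z'+Z)\He_{abc}(Z)]\\
&=2^{-\alpha/2}\E[\varphi_0(Z')\,\partial_{abc}\tilde g(Z')],
\end{align*}
where $\tilde g(E)=\E g(E+Z)$. Gaussian smoothing maps the polynomials of degree at most two onto themselves. It is injective on continuous functions of polynomial growth, by completeness of the Hermite polynomials. Hence some third derivative $\partial_{abc}\tilde g$ is not identically zero. With $\varphi_0=\tanh(\partial_{abc}\tilde g)$, the limit is positive. This proves the claim, and Lemma~\ref{l:red} applies.
\end{proof}

This proof needs $g_{G'}$ to be non-quadratic only at limit points of $G'_N$.

\begin{proof}[Proof of Theorem~\ref{t:equal} under (A4)]
Normalize $\ell(t_0)=0$. Take $D=1$, $A=t_0$, $S=b:=(1-t_0^2)^{1/2}$ and $w_0=\varphi=1$. Write $\xi=(x,s)$ with $x^2+s^2=1$; by symmetry we may take $s\ge0$. Put $\sigma^2=2N(1-x)$ and $\zeta=N^{1/2}\Gamma$. The loss is evaluated at $t=t_0x+bs\Gamma$, and
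\[
N(t-t_0)=bN^{1/2}s\,\zeta-t_0\sigma^2/2 .
\]
Here $N^{1/2}s\le\sigma$, and the difference tends to zero uniformly for bounded $\sigma$. The displayed quantity is at most $C\zeta^2$, and it is positive only if $|\zeta|>t_0\sigma/(2b)$. Since $|\ell(t)|\le C(t-t_0)_+^\alpha$, it follows that $N^\alpha J\to0$ as $\sigma\to\infty$, uniformly in $N$. Uniformly for bounded $\sigma$,
\[
N^\alpha J\longrightarrow-c_0\E(b\sigma Z-t_0\sigma^2/2)_+^\alpha .
\]
This limit vanishes at zero and is negative elsewhere. For large $N$, the minimizers of $J$ therefore have $\sigma$ in a fixed compact subset of $(0,\infty)$. Uniformly on that set, with $u=t_0\sigma/(2b)>0$,
\[
N^{\alpha+3/2}B\longrightarrow-c_0(b\sigma)^\alpha\,\E[(Z-u)_+^\alpha(Z^3-3Z)].
\]
By Gaussian integration by parts, the expectation equals $ue^{-u^2/2}/\sqrt{2\pi}$ if $\alpha=1$. It equals $\alpha(\alpha-1)\E[(Z-u)^{\alpha-2}Z;Z>u]$ if $\alpha>1$. Both are positive, so Lemma~\ref{l:red} applies.
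\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:equal}]
The tractable cases follow from Theorem~\ref{t:main}(i). In (i), the first nonzero Taylor term of degree at least three gives (A3). The same argument applies to Huber's loss, which near zero is an affine function of $\arccos t$ or $(2-2t)^{1/2}$. The biweight satisfies (A4) with $\alpha=3$.

In (iii), (A3) holds with $\alpha=1$. On the Grassmannian, $g(E)=-\pi\sum_j\sigma_j(E)$. On shape space, take $G=I_r/r$, so that $g_{G'}(E)=-\pi r^{-1/2}\chi(EG'^{1/2})$. These functions are nonpositive, nonzero and homogeneous of degree one, and hence are not polynomials.

In (iv), take $r\ge3$, $G=I_r/r$, $\alpha=2$ and $g_{G'}(E)=-\chi(EG'^{1/2})^2/r$. If $G'$ has rank at least two, then $g_{G'}$ restricts to a multiple of $(|a|+|b|)^2$ on a plane, so it is not a polynomial. It remains to exclude limit points of $G'_N$ of rank one. Uniformly in $G'$,
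\[
N\{1-J(G')\}\longrightarrow r^{-1}\E\chi(ZG'^{1/2})^2 .
\]
Recall that $\chi(K)=\sigma_1+\dots+\sigma_{r-1}+\mathrm{sgn}(\det K)\sigma_r$. At rank one, the limit equals $r^{-1}\E|ZG'^{1/2}|^2=1$. At $G'=I_r/r$, the sign of the determinant is symmetric and independent of the singular values. The limit there is $r^{-1}\E\{(\sigma_1+\dots+\sigma_{r-1})^2+\sigma_r^2\}>1$. Thus no limit point has rank one.
\end{proof}

The remaining hardness proofs use the Funk--Hecke formula \citep{ah}. If $Y$ is uniform on $\sph^{d-1}$ and $h$ is a homogeneous harmonic polynomial of degree $\nu$, then
\begin{equation}\label{e:FH}
\E[\ell(Y^Tm)h(Y)]=\lambda_{\nu,d}\,h(m)\quad(|m|=1),\qquad\lambda_{\nu,d}=\E[\ell(Y_1)P_{\nu,d}(Y_1)].
\end{equation}
Here $P_{\nu,d}$ is the Gegenbauer polynomial with $P_{\nu,d}(1)=1$. It is orthogonal to polynomials of lower degree, and $d^{\nu/2}P_{\nu,d}(z/\sqrt d)$ converges coefficientwise to the Hermite polynomial $\He_\nu(z)$. Under (A3), uniform integrability therefore gives, for $\nu\ge3$,
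\begin{equation}\label{e:eig}
d^{(\nu+\alpha)/2}\lambda_{\nu,d}\longrightarrow\E[g(Z)\He_\nu(Z)].
\end{equation}
The limit is nonzero for some $\nu\ge3$, because $g$ is not a polynomial of degree at most two.

\begin{proof}[Proof of Theorem~\ref{t:weak}]
By~\eqref{e:eig}, $\lambda_{3,d}\sim\ell'''(0)d^{-3}$. Given a large graph, take $d=v^2$ and the density $1-\epsilon\,\mathrm{sgn}(\lambda_{3,d})T(y,y,y)$. Then
\[
F(m)=\text{constant}-\epsilon|\lambda_{3,d}|\,T(m,m,m).
\]
Any $m=(x,z,\cdot)$ as in the theorem satisfies $T(m,m,m)\ge\tau_\omega-O(v^{-2})$. Each factor in~\eqref{e:factor} is then within $O(v^{-2})$ of its maximum. In particular,
\[
1-p^T\mathsf Ap\le2/\omega,\qquad p^T\mathsf Ap\ge1/4 .
\]
Also, $m$ is within $o(1)$ of a vector $(x^0,z^0,0)$ with $(x^0_a)^2=2p_a/3$ and $(z^0_{ab})^2=2p_ap_b/(3p^T\mathsf Ap)$. This vector satisfies $(x_a^0)^2+\frac12\sum_b(z_{ab}^0)^2\le2p_a$.

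From the output $\hat m=(\hat x,\hat z,\cdot)$, form a probability vector $\hat p$ with $\hat p_a\ge\hat x_a^2+\frac12\sum_b\hat z_{ab}^2$. When the estimator succeeds, two applications of the Cauchy--Schwarz inequality give
\[
\sum_a(\hat p_ap_a)^{1/2}\ge\gamma/2,\qquad\sum_a\min(\hat p_a,p_a)\ge\gamma^2/8=:\gamma_0 .
\]
Draw $n_0=\lceil\gamma_0\omega/2\rceil$ vertices from $\hat p$; all possible values of $\omega$ can be tried. For the analysis, mark a draw of $a$ with probability $\min(\hat p_a,p_a)/\hat p_a$. The expected number of marked draws is at least $\gamma_0n_0$. The expected number of marked pairs that are equal or nonadjacent is at most $n_0(n_0-1)/\omega\le\gamma_0n_0/2$. Deleting one member of each such pair leaves a clique. With probability at least $\gamma_0/4$, the draws therefore contain a clique of size at least $\gamma_0n_0/4$.

For fixed $k\ge3$, if a graph on $n_0$ vertices has a clique of size $n_0/k+s$, a clique of size at least a constant times $s^{1/(k-1)}$ can be found in polynomial time \citep{bh}. Applied to the draws, this gives a clique of size at least $c\,\omega^c$, for some $c=c(\gamma)\in(0,1)$. Repeat the procedure, keep the largest clique, and fix the randomness as in Lemma~\ref{l:red}. We obtain polynomial-size circuits approximating $\omega$ within a factor $O(v^{1-c})$. Approximation within $v^{1-\delta}$ is NP-hard for every $\delta>0$ \citep{zuckerman}, so $\NP\subseteq\PP$.
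\end{proof}

\section{Proofs for Section~\ref{sec:contam}}
\begin{proof}[Proof of Theorem~\ref{t:algo}]
We search over a few nonconvex directions, an idea used for quadratic programs by \citet{vavasis}. Let $K>0$ be a Lipschitz constant of $\ell'$, and put $\tau=\gamma/(4K)$. Let $\Sigma=\E YY^T$, with empirical version $\hat\Sigma$. Polynomially many draws ensure, with probability at least $2/3$, that $\|\hat\Sigma-\Sigma\|_\op\le\tau$ and that $|F_n-F|\le\delta$ on the unit ball.

Let $\Pi$ project onto the eigenvectors of $\hat\Sigma$ with eigenvalue above $\tau$. Since $\tr\hat\Sigma=1$, its rank is at most $1/\tau$. Both $\Sigma$ and $\hat\Sigma$ are bounded above by $\Pi+2\tau I$. For $u$ in the unit ball of the range of $\Pi$, define
\[
\Phi_u(m)=F(m)+\tfrac K2|\Pi m-u|^2+K\tau(|m|^2-1),\qquad|m|\le1 .
\]
The function $\ell(t)+Kt^2/2$ is convex. Hence $\Phi_u$ and its empirical version $\hat\Phi_u$ are convex.

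At $u^*=\Pi m^*$, the Lagrange condition gives $\nabla\Phi_{u^*}(m^*)=-\{\Lambda(m^*)-\gamma/2\}m^*$. By convexity, for $|m|\le1$,
\begin{equation}\label{e:growth}
\Phi_{u^*}(m)-\Phi_{u^*}(m^*)\ge\tfrac\gamma2(1-m^Tm^*)\ge\tfrac\gamma4|m-m^*|^2 .
\end{equation}
Let $u$ run through a $\delta$-net, of size at most $(C/\delta)^{1/\tau}$. Minimize each $\hat\Phi_u$ to accuracy $\delta$ by the ellipsoid method \citep{gls}. For the net point nearest to $u^*$, we have $|\hat\Phi_u-\Phi_{u^*}|\le(1+2K)\delta$. By~\eqref{e:growth}, the corresponding solution is within $C\sqrt\delta$ of $m^*$. Normalize the solutions of norm at least $1/2$, and return the one with the smallest $F_n$. Its excess risk is $O(\sqrt\delta)$, so $\delta=c\eta^2$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:local}]
Suppose $\Lambda^*(P)>0$. All minimizers of $F_P$ on the ball then have unit norm. Let $m^*$ minimize the objective of a law in $\cN_\epsilon(P)$ on the sphere, and let $x$ be its projection onto $\R^D$. Then $F_P(x)\le\min F_P+C\epsilon$. By compactness, $x$ approaches the set of minimizers of $F_P$ as $\epsilon\to0$, uniformly in $Q$ and $d$. For small $\epsilon$,
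\[
\Lambda(m^*)=\Lambda_P(x)+O(\epsilon)\ge\Lambda^*(P)/2 ,
\]
and Theorem~\ref{t:algo} applies.

Suppose instead that $\Lambda^*(P)=0$, and fix $\epsilon\in(0,1)$. Either $F_P$ has a minimizer inside the ball, or it has one on the sphere with $\Lambda_P=0$. Enlarge $D$ by one. The function $F_P$ does not depend on the new coordinate, so an interior minimizer can be taken to be nonzero. In either case, choose coordinates in which the minimizer is $\rho e_1$, with $0<\rho\le1$.

Choose $\nu\ge3$ for which the limit in~\eqref{e:eig} is nonzero. Use the template with $w_0=1$ in which $Y\sim P$ and $\varphi=0$ with probability $1-\epsilon$. Otherwise, let $Y$ be uniform on $\sph^{d-1}$, with
\[
\varphi=S^3\,\mathrm{Re}(A_1+\mathrm iA_2)^{\nu-3},
\]
where $A_1,A_2$ are the first two coordinates of $A$. As a function of $Y$, the quantity $\varphi H(\Omega,\Omega,\Omega)$ is a product of harmonic polynomials in disjoint variables. It is thus harmonic of degree $\nu$. Writing $\xi=(x,s)$ with $|x|^2+s^2=1$, formula~\eqref{e:FH} gives
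\[
J=(1-\epsilon)F_P(x)+\text{constant},\qquad B=\epsilon\lambda_{\nu,d}\,s^3\,\mathrm{Re}(x_1+\mathrm ix_2)^{\nu-3}.
\]
If $\rho<1$, then $|B|\ge c|\lambda_{\nu,d}|$ at a minimizer of $J$. If $\rho=1$, take $x=(1-s^2)^{1/2}e_1$ with $0<s\le1/2$. The radial derivative of $F_P$ vanishes at $e_1$, and $\nabla F_P$ is Lipschitz. Therefore
\[
J-\tfrac12|B|-\min J\le Cs^4-c|\lambda_{\nu,d}|s^3 .
\]
Taking $s$ to be a small constant multiple of $|\lambda_{\nu,d}|$ makes this at most $-c'\lambda_{\nu,d}^4$. In both cases, \eqref{e:eig} gives~\eqref{e:gain}. The resulting equal-weight laws belong to $\cN_\epsilon(P)$, which is therefore hard.
\end{proof}

The case $\rho<1$ of this argument does not use differentiability of $\ell$.

\begin{proof}[Proof of Theorem~\ref{t:extremes}]
(i) The loss $\ell(t)=\arccos^2t$ satisfies (A3). It is convex, since $\ell'(\cos\theta)=-2\theta/\sin\theta$. For $x,y$ in the unit ball of $\R^D$, put
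\[
\Psi_y(x)=(1-\epsilon)F_P(x)+\tfrac\epsilon2|y|\,\ell(-y^Tx/|y|),
\]
where the last term is zero at $y=0$. This function is jointly continuous, and convex in $x$. By Kakutani's fixed point theorem, some $y$ minimizes $\Psi_y$.

If $|y|=1$, convexity gives $F_P\{(1-h)y\}-F_P(y)\le Ch$. On the other hand, $\ell(-1+h)-\ell(-1)\sim-2\pi\sqrt{2h}$ as $h\downarrow0$. Moving inward would then decrease $\Psi_y$, so $|y|<1$.

Write $(1-\epsilon)P+\frac\epsilon2|y|\delta_{-y/|y|}=(1-\epsilon')P'$, where $P'$ is a probability measure and $\epsilon'\ge\epsilon/2$. The function $F_{P'}$ has an interior minimizer, so $\cN_{\epsilon'}(P')$ is hard by the preceding proof. This family is contained in $\cN_\epsilon(P)$.

(ii) For the ESL, $\ell''\le-c$ on $[-1,1]$ for some $c>0$. Thus $F(m)+F(-m)\le2\ell(0)-c\,m^T\Sigma m$, and a minimizer on the sphere satisfies $F(m^*)\le\ell(0)-c\|\Sigma\|_\op/2$. Concavity of $F$ gives
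\[
\Lambda(m^*)\ge F(0)-F(m^*)\ge c\|\Sigma\|_\op/2 .
\]
On $\cN_\epsilon(P)$ we have $\|\Sigma\|_\op\ge(1-\epsilon)/D$. Theorem~\ref{t:algo} therefore applies for every $\epsilon<1$.
\end{proof}

\end{document}
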